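# LOOKAHEAD LOWERS THE WORST-CASE NOISE FLOOR OF SMALL-STEP SGD ONLY BELOW A CRITICAL HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a constant learning rate $\gamma$, stochastic gradient methods reduce the average squared gradient norm only down to a noise floor. The known bound for Lookahead on $L$-smooth non-convex functions suggests that a slow learning rate $\alpha$ slightly below one lowers this floor, whatever the inner loop length $\tau$. We show that the true worst-case floors, taken over all dimensions and all unbiased oracles of bounded variance, undergo a sharp transition. For $\gamma L<1$ it is governed by an explicit number $R(\gamma L,\tau)$. If $R<1$, every $\alpha<1$ close enough to one has a strictly lower floor than SGD with the same $\gamma$. If $R\ge1$, every $\alpha\in[1/2,1)$ has a strictly higher floor, and so does every $\alpha\in(0,1)$ when $\gamma L$ is below an absolute constant. As $\gamma L\to0$, the transition occurs at $\gamma L\tau\approx1.81$.

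***Index Terms***— Lookahead optimizer, lower bounds, noise floor, stochastic non-convex optimization.

## 1. INTRODUCTION

Neural networks are trained by minimizing a non-convex loss $f:\mathbb R^d\to\mathbb R$ from noisy gradients. The usual model of this task assumes that $\nabla f$ is $L$-Lipschitz and that the stochastic gradients satisfy

$$\mathbb E_\xi[g(x;\xi)]=\nabla f(x),\qquad \mathbb E_\xi\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2.\tag{1}$$

In this model, stochastic gradient descent (SGD) with a constant learning rate $\gamma$ can stall at a squared gradient norm of order $\gamma L\sigma^2$.

The Lookahead optimizer of Zhang et al. [1] takes $\tau$ steps of SGD and keeps a fraction $\alpha$ of the resulting displacement. On quadratics this reduces the stationary variance [1]. For general smooth $f$ with initial gap at most $\Delta$, Wang et al. [2] proved that a weighted average $y_k$ of the fast and slow models satisfies

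$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(y_k)\|^2\le\frac{2\Delta}{\alpha\gamma K}+\alpha\gamma L\sigma^2+(1-\alpha)^2\gamma^2L^2\sigma^2(\tau-1),\tag{2}$$

provided that

$$\alpha\gamma L+(1-\alpha)^2\gamma^2L^2\tau(\tau-1)\le1.\tag{3}$$

They use the limit of (2) as $K\to\infty$ to compare Lookahead with SGD and to discuss the best $\alpha$. For every $\alpha<1$ allowed by (3), that limit is smaller than its value at $\alpha=1$.

Related upper bounds appear in [3, 4, 5]. Pushkin and Barba [5] observe that their bound, once $\gamma$ is tuned, is best for plain SGD. Other analyses concern excess risk [6, 7] or linear regression [8]. Glasgow et al. [9] determine the bias of an SGD inner loop up to constant factors, and deduce sharp rates for convex Local SGD. None of these results locates the point where Lookahead stops helping. Indeed, (2) is already loose by a factor of almost two for SGD with small steps.

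Our contribution is to compare the worst-case floors themselves. For $\gamma L<1$, we find the exact condition under which some $\alpha\in[1/2,1)$ improves on SGD with the same $\gamma$. For sufficiently small $\gamma L$, the same condition is exact over all $\alpha\in(0,1)$. Beyond this threshold the ordering suggested by (2) is reversed, so no sharper analysis under (1) can restore it.

The gradient of our hard function is a reflection across a convex set that contains the averaged iterates. The fast model leaves this set, and the reflection shortens the gradient that it sees. Noise in fresh orthogonal directions and a strengthened descent inequality were used for SGD by Drori and Shamir [10]. Fitting one function to all noise realizations is the approach of stochastic performance estimation [11].

## 2. THE LOOKAHEAD OPTIMIZER AND ITS NOISE FLOOR

Lookahead maintains a fast model $x_k$, updated by SGD, and a slow model $z_k$. After every $\tau$ steps both are replaced by $\alpha x+(1-\alpha)z$. As in [2], put $y_k=\alpha x_k+(1-\alpha)z_k$. The method is then

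$$y_{k+1}=y_k-\alpha\gamma\,g(x_k;\xi_k),\qquad x_k=y_k+\tfrac{1-\alpha}{\alpha}(y_k-z_k),\qquad z_k=y_{\tau\lfloor k/\tau\rfloor}.\tag{4}$$

Fix $L,\sigma,\gamma>0$ and $\tau\ge2$. The *worst-case noise floor* is

$$\mathcal E(\alpha)=\sup_{\Delta>0}\ \limsup_{K\to\infty,\ \tau\mid K}\ \sup\ \frac1K\sum_{k<K}\mathbb E\|\nabla f(y_k)\|^2.\tag{5}$$

The inner supremum ranges over all dimensions, all $f$ with $L$-Lipschitz gradient and $f(y_0)-\inf f\le\Delta$, and all oracles satisfying (1). Thus $\mathcal E(\alpha)$ is the smallest limit that a dimension-free bound such as (2) can have. The choice $\alpha=1$ is SGD, for which $\mathcal E(1)=\gamma L\sigma^2/(2-\gamma L)$ when $\gamma L<1$.

## 3. WORST-CASE ANALYSIS

Write $h=\gamma L$, and define

$$m_\tau(h)=\frac1\tau\sum_{l=0}^{\tau-1}\sqrt{2\big(1-(1-h)^l\big)},\qquad R=(1-h)\,m_\tau(h).\tag{6}$$

For stationary SGD on $L\|x\|^2/2$, the $l$th summand is the root-mean-square displacement over $l$ steps, divided by the root-mean-square distance to the minimizer.

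### 3.1. Main Results

**Theorem 1** (Critical horizon). *Let $0<h<1$ and $\tau\ge2$.*

*(a) If $R<1$, then $\mathcal E(\alpha)<\mathcal E(1)$ for all $\alpha<1$ sufficiently close to $1$.*

*(b) If $R\ge1$, then $\mathcal E(\alpha)>\mathcal E(1)$ for all $\alpha\in[1/2,1)$.*

*(c) There is an absolute constant $h_0>0$ such that, if $R\ge1$ and $h\le h_0$, then $\mathcal E(\alpha)>\mathcal E(1)$ for all $\alpha\in(0,1)$.*

For example, when $h=0.1$ we have $R\ge1$ exactly for $\tau\ge29$. To express the criterion through the horizon $T=h\tau$, let

$$m(T)=\frac1T\int_0^T\sqrt{2(1-e^{-t})}\,dt=\frac{\sqrt2}{T}\big(T+2\ln(1+s)-2s\big),\qquad s=\sqrt{1-e^{-T}}.$$

This function is increasing and equals one at $T_*\approx1.81$. In particular $m(1.8)=0.998\ldots$, so $T_*>1.8$. With $q=1-h$, concavity and $h\le-\ln q\le h/q$ give $q^2(1-q^l)\le1-e^{-hl}\le1-q^l$. Comparing sums with integrals, we get

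$$(1-h)\big(m(T)-\sqrt2/\tau\big)\le R<m(T).\tag{7}$$

Hence some $\alpha$ helps whenever $T\le T_*$. For any fixed $T'>T_*$ and small enough $h$, every $\alpha<1$ hurts at all horizons $T\ge T'$.

The next theorem quantifies the effect.

**Theorem 2** (Explicit lower bound and exact slope). *Let $0<h\le1-1/\sqrt2$ and $\tau\ge2$. For $\alpha\in[1/2,1)$, put*

$$\eta=\alpha h,\qquad b=\frac{1-\alpha}{\alpha}\,\sigma\sqrt{\frac{\eta}{2-\eta}}\;m_\tau(\eta).$$

*Then $\mathcal E(\alpha)\ge G^2$, where $G$ is the positive root of*

$$(2-\eta)G^2=\eta\sigma^2+2(1-\eta)bG+\eta b^2.\tag{8}$$

*Moreover, as $\alpha\uparrow1$ with $h$ and $\tau$ fixed,*

$$\frac{\mathcal E(\alpha)}{\mathcal E(1)}=1+\frac{2(R-1)}{2-h}(1-\alpha)+O\big((1-\alpha)^{3/2}\big).\tag{9}$$

*The upper bound in (9) holds for all $0<h<1$.*

In (2), the gain from averaging is linear in $1-\alpha$, while the cost of disagreement between the two models is quadratic. Equation (9) shows that the true cost is linear as well. It is hidden in the slack of the term $\alpha\gamma L\sigma^2$.

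For fixed $\alpha\in[1/2,1)$ and $\tau$, (8) also gives $\mathcal E(\alpha)\ge\alpha\gamma L\sigma^2/2+\Omega(\gamma^{3/2})$ as $\gamma\to0$. So one cannot halve the second term of (2) and keep the third at order $\gamma^2$.

### 3.2. Proofs of Main Theorems

By rescaling $f$ and $x$, we may assume $L=1$ and $h\sigma^2=2-h$, so that the stated value of $\mathcal E(1)$ is $1$. Throughout, $q=1-h$ and

$$\beta=1-\alpha,\quad\kappa=\frac\beta\alpha,\quad\eta=\alpha h,\quad n=\eta^2\sigma^2=\alpha^2h(2-h),\quad v=\frac{n}{\eta(2-\eta)}=\frac{\alpha(2-h)}{2-\eta}.$$

**The upper bound.** Define

$$u_k=\nabla f(y_k),\quad\delta_k=u_k-\nabla f(x_k),\quad a_k=y_k-z_k,\quad e_k=u_{k+1}-u_k-(y_{k+1}-y_k),$$

and let $\zeta_k$ be the gradient noise. Note that $\|\delta_k\|\le\kappa\|a_k\|$.

The function $\varphi=\frac12\|\cdot\|^2-f$ is convex with a $2$-Lipschitz gradient. Therefore $\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\frac14\|\nabla\varphi(y')-\nabla\varphi(y)\|^2$ [12, Theorem 2.1.5], which reads

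$$f(y_{k+1})\le f(y_k)+\langle u_k,y_{k+1}-y_k\rangle+\tfrac12\|y_{k+1}-y_k\|^2-\tfrac14\|e_k\|^2.\tag{10}$$

For a random sequence $u$, write $[u]_l^2=\frac\tau K\sum_{t<K/\tau}\mathbb E\|u_{t\tau+l}\|^2$ and $[u]^2=\frac1\tau\sum_{l<\tau}[u]_l^2$. Taking expectations in (10), summing, and applying Cauchy–Schwarz gives

$$(2-\eta)[u]^2+\frac{[e]^2}{2\eta}\le\frac{2\Delta}{\eta K}+\alpha(2-h)+\frac{2(1-\eta)\kappa}{\tau}\sum_{l<\tau}[u]_l[a]_l+\eta[\delta]^2.\tag{11}$$

For $\alpha=1$ this shows $\mathcal E(1)\le1$. The function $x^2/2$ with noise $\pm\sigma$ attains equality.

Now let $\beta$ be small and take $K\ge\Delta/\beta^2$. Implied constants in this part depend only on $h$ and $\tau$. Summing (4) within a round gives $[a]=O([u]+[\delta]+1)$. Since $[\delta]\le\kappa[a]$, it follows that $[a]=O([u]+1)$. Then (11) yields

$$(2-\eta)[u]^2+[e]^2/(2\eta)\le2-\eta+O(\beta).$$

If $[u]^2\le1-2\beta$, the upper bound in (9) already holds. Otherwise $[e]=O(\sqrt\beta)$. Unrolling $u_{k+1}=u_k-\eta(u_k-\delta_k+\zeta_k)+e_k$ then gives, for $l\le\tau$,

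$$u_{t\tau+l}=q^lu_{t\tau}-h\sum_{i<l}q^{l-1-i}\zeta_{t\tau+i}+O(\sqrt\beta),\tag{12}$$

with the error measured in the averaged norm.

The noise terms are orthogonal in expectation to each other and to $u_{t\tau}$, and $h^2\sigma^2=1-q^2$. Thus

$$[u]_l^2\le q^{2l}[u]_0^2+1-q^{2l}+O(\sqrt\beta).$$

Also $[u]_0^2\le[u]_\tau^2+2\tau\Delta/K$, because $\|u_0\|^2\le2\Delta$. Taking $l=\tau$ first, we conclude that $[u]_l\le1+O(\sqrt\beta)$ for every $l$.

Next, $a_{t\tau+l}=u_{t\tau+l}-u_{t\tau}-\sum_{i<l}e_{t\tau+i}$. So $[a]_0=0$, and (12) gives

$$[a]_l^2\le(1-q^l)^2+1-q^{2l}+O(\sqrt\beta)=2(1-q^l)+O(\sqrt\beta).$$

Substituting in (11) and using $\alpha(2-h)=2-\eta-2\beta$, we obtain

$$(2-\eta)[u]^2\le2-\eta+2\beta(R-1)+O(\beta^{3/2}).$$

This proves the upper bound in (9) and Theorem 1(a).

**From scalar sequences to hard instances.** We seek an instance with $\nabla f(y)=y$ and $\nabla f(x)=(1-r_l)y$ at step $l$ of each round. A *profile* consists of numbers $0=r_0\le\dots\le r_{\tau-1}<2$ and $Z>0$. It determines

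$$\mu_l=1-\eta(1-r_l),\qquad\pi_l=\prod_{i<l}\mu_i,\qquad Y_0^2=Z,\qquad Y_{l+1}^2=\mu_l^2Y_l^2+n,\tag{13}$$

and

$$A_l^2=Y_l^2+Z-2\pi_lZ,\quad U_l=Y_l^2/\pi_l^2,\quad P_l=(2+\kappa-r_l)\pi_l,\quad\Psi_{jk}=(\kappa+r_k)\pi_kU_j-\kappa Z.$$

Here $Y_l$ will be $\|y\|$ and $A_l$ will be $\|y-z\|$. The sequence $U_l$ is increasing.

Call the profile *periodic* if $Y_\tau=Y_0$. Since $\mu_l$ is nondecreasing, $Y_{l+1}\ge Y_l$ implies $Y_{l+2}\ge Y_{l+1}$. A periodic profile therefore has $Y_l\le Y_0$ and $\pi_l\le1$ for all $l$.

**Lemma 1.** *Suppose that a periodic profile satisfies, for all $0\le j\le k<\tau$ and $k\le i\le\tau$,*

$$\kappa|Y_k^2-\pi_kZ|\le r_kY_k^2\le\kappa A_kY_k,\tag{14}$$

$$P_k\le P_j,\qquad P_j\Psi_{jk}\le P_k\Psi_{kk},\tag{15}$$

$$(\pi_i-\pi_k)\Psi_{kk}\le\tfrac12(\kappa^2A_k^2-r_k^2Y_k^2).\tag{16}$$

*Then $\mathcal E(\alpha)\ge\frac1\tau\sum_{l<\tau}Y_l^2$.*

*Proof.* Take a $J$-ary tree of depth $K$, and give its nodes orthonormal vectors $e$. The root carries $y=\sqrt Z e$. If a node of depth $l$ modulo $\tau$ carries $y$, its child with vector $e$ carries $\mu_ly+\sqrt n\,e$.

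For a node of depth $l$ modulo $\tau$, let $z$ be the vector carried by its ancestor $l$ levels up. Put

$$x=y+\kappa(y-z),\qquad g=(1-r_l)y,\qquad w=x-g,\qquad p=(x+g)/2.$$

Let $\mathcal C$ be the convex hull of $0$ and all the vectors $y$ and $p$. We claim that $p$ is the projection of $x$ onto $\mathcal C$. Equivalently, $\langle w,u\rangle\le M:=\langle w,p\rangle$ for each generator $u$ of $\mathcal C$.

A *boundary node* has depth divisible by $\tau$. A *block* consists of a boundary node and its descendants down to the next boundary. Two nodes at levels $j,k$ of a block, whose last common ancestor is at level $i$, have inner product $\pi_j\pi_kU_i$. Fix a node at level $k<\tau$. By (14),

$$M=\pi_k\Psi_{kk}+\tfrac12(\kappa^2A_k^2-r_k^2Y_k^2)\ge\pi_k\Psi_{kk}\ge0,\qquad2M=P_k\Psi_{kk}-\kappa\Psi_{0k}\ge-\kappa\Psi_{0k}.\tag{17}$$

This covers $u=0$.

Consider next a node at level $j$ of the same block, with the common ancestor at level $i$. Its vectors satisfy

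$$\langle w,y'\rangle=\pi_j\Psi_{ik},\qquad2\langle w,p'\rangle=P_j\Psi_{ik}-\kappa\Psi_{0k}\quad(j<\tau),$$

and $p'=y'$ if $j=\tau$. Both expressions increase with $i$, so we may take $i=\min(j,k)$. Then (15) gives $\langle w,p'\rangle\le M$ for $j<\tau$. For $j>k$, (16) gives $\langle w,y'\rangle\le M$. For $j\le k$, (15) and $r_j\le r_k$ give $\pi_j\Psi_{jk}\le P_k\Psi_{kk}/(2+\kappa-r_j)\le\pi_k\Psi_{kk}\le M$.

To treat the other blocks, we first show that the vector $c$ of any boundary node satisfies

$$-\kappa Z/2\le\langle c,u\rangle\le Z\quad\text{for every generator }u.\tag{18}$$

All inner products between vectors $y$ lie in $[0,Z]$. This proves (18) for $u=y'$, and proves the lower bound for $u=p'$.

For the upper bound, let $p'$ belong to level $j<\tau$ of a block with root $z'$. The projection of $c$ onto the span of that block is $\theta c'$, where $\theta\in[0,1]$ and $c'$ is either $z'$ or a bottom node of the block. In the first case, $2\langle c',p'\rangle=(P_j-\kappa)Z\le2Z$. In the second, (14) gives

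$$2\langle c',p'\rangle\le\pi_\tau(P_jU_j-\kappa Z)\le2(\pi_\tau/\pi_j)Y_j^2\le2Y_\tau Y_j\le2Z.$$

Now let $u$ come from a node outside our block. The tree path to that node leaves our block through a boundary node $c$, and orthogonality gives $\langle w,u\rangle=\langle w,c\rangle\langle c,u\rangle/Z$. From the same-block case, $\min(\Psi_{0k},0)\le\langle w,c\rangle\le M$. If $\langle w,c\rangle\ge0$, then (18) gives $\langle w,u\rangle\le M$. Otherwise it gives $\langle w,u\rangle\le-\kappa\Psi_{0k}/2\le M$, by (17). The claim follows.

Choose $\rho>0$ with $\|w\|\le2\rho$ at all nodes. This choice depends only on the profile. Define

$$f(x)=\tfrac12\|x\|^2-\min_u\big\{2\rho\operatorname{dist}(u,\mathcal C)+\|x-u\|^2\big\}.$$

The subtracted Moreau envelope is convex with a $2$-Lipschitz gradient, so $\nabla f$ is $1$-Lipschitz. Within distance $\rho$ of $\mathcal C$ the envelope equals $\operatorname{dist}(x,\mathcal C)^2$, and $\nabla f(x)=2\operatorname{proj}_{\mathcal C}(x)-x$. Hence $\nabla f(y)=y$ and $\nabla f(x)=g$ at every node. Since $0\in\mathcal C$, we have $f(x)\ge\frac12\|x\|^2-2\rho\|x\|\ge-2\rho^2$. The initial gap is thus at most $Z/2+2\rho^2$, for all $J$ and $K$.

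It remains to define the oracle. The points $x$ of different nodes are distinct. Let $\epsilon=J^{-1/2}$. At the point $x$ of an internal node with children $e_1,\dots,e_J$, return $g-\sigma e_i$ with probability $(1-\epsilon)/J$ for each $i$. With the remaining probability $\epsilon$, return $g+\frac{\sigma(1-\epsilon)}{\epsilon J}\sum_ie_i$. At all other points return the exact gradient.

This oracle is unbiased, and its variance is at most $\sigma^2(1-\epsilon+\epsilon(1-\epsilon)^2)\le\sigma^2$. With probability at least $(1-\epsilon)^K$, the iterates (4) follow a path of the tree, along which $\|\nabla f(y_k)\|=Y_{k\bmod\tau}$. Letting $J\to\infty$ for each $K$ completes the proof. ∎

**Two ways to bound the average.** For $Y,d\ge0$, let $\Gamma(Y,d)=\sqrt{((1-\eta)Y+\eta d)^2+n}$. This function is convex and increasing, and

$$\Gamma(Y',d')-\Gamma(Y,d)\le(1-\eta)(Y'-Y)^++\eta(d'-d)^+.\tag{19}$$

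Let $G(d)$ be the fixed point of $\Gamma(\cdot,d)$. It increases with $d$, and $G(b)$ is the root in (8).

With $d_l=r_lY_l$, recursion (13) becomes $Y_{l+1}=\Gamma(Y_l,d_l)$. For any periodic solution of such a recursion, Jensen's inequality gives $\bar Y\ge\Gamma(\bar Y,\bar d)$, where bars denote averages over a period. Also $\Gamma(1,d)^2-1=2\eta((1-\eta)d-\beta)+\eta^2d^2$. Consequently,

$$\bar Y\ge G(\bar d),\qquad\text{and}\qquad G(d)>1\ \text{ whenever }(1-\eta)d\ge\beta.\tag{20}$$

A periodic profile also satisfies $\pi_\tau^2=\prod_{l=1}^\tau(1-n/Y_l^2)$. If $r_1>0$, then $Y_l$ is not constant, and strict concavity of $s\mapsto\ln(1-n/s)$ gives

$$\pi_\tau^2\ge(1-n)^\tau\quad\Longrightarrow\quad\frac1\tau\sum_{l<\tau}Y_l^2>1.\tag{21}$$

**The greedy profile.** Our main profile shortens the gradient as much as smoothness permits, without reversing it.

**Lemma 2.** *Let $q^2\ge1/2$ and $0<\alpha<1$. There is a periodic profile with $r_l=\min(1,\kappa A_l/Y_l)$ that satisfies (14)–(16) and*

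$$A_l^2\ge2v\big(1-(1-\eta)^l\big).\tag{22}$$

*If $\alpha\ge1/2$, then $r_lY_l=\kappa A_l$ for all $l$. If $\alpha\le1/2$, then $\pi_l\ge\beta$ for all $l$.*

*Proof.* For each $Z$, the rule defines the sequences recursively and continuously in $Z$. At $Z=v$ we have $Y_\tau^2\ge Z$. For large $Z$ we have $Y_\tau^2\le(1-\eta)^2Z+n\tau<Z$. Hence $Y_\tau=Y_0$ for some $Z\ge v$. Until the last step, we rescale $Y$, $A$ and $n$ so that $Z=1$. Then $Y_l\ge\pi_l$ and $A_l\ge1-\pi_l$.

*Monotonicity of $r_l$.* Put $\varrho_l=A_l/Y_l$, and define

$$Q_l=\varrho_l^2-1=\frac{1-2\pi_l}{Y_l^2},\qquad N_l=\frac{(1-\mu_l)(1+\mu_l-2\pi_{l+1})}{n}\ge0.$$

From (13),

$$(\mu_l^2Y_l^2+n)Q_{l+1}=\mu_l^2Y_l^2Q_l+nN_l.\tag{23}$$

So it suffices to show $N_l\ge Q_l$. This is immediate when $\pi_l\ge1/2$.

Suppose $\alpha\le1/2$ and $\pi_l\ge\beta$. Then $\pi_l\ge1/2$, so $\varrho_l\ge(1-\pi_l)/\pi_l$. Also $\kappa(1-\pi_l)\le\pi_l$. Thus $r_l\pi_l\ge\kappa(1-\pi_l)$, and $\pi_{l+1}\ge\pi_l-h(\pi_l-\beta)\ge\beta$. By induction, $\pi_l\ge\beta$ and $\varrho_l\le1$ for all $l$.

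Suppose instead that $\alpha>1/2$ and $N_l\ge Q_l$. Then $\kappa\varrho_l<1$, since otherwise $N_l=0<Q_l$. Hence $1\le Y_l+A_l\le Y_l/\beta$. To prove $N_{l+1}\ge Q_{l+1}$, we may assume $\pi:=\pi_{l+1}<1/2$. Write $\delta=\varrho_{l+1}-\varrho_l\ge0$. By (23),

$$n(N_l-Q_{l+1})=\mu_l^2Y_l^2(Q_{l+1}-Q_l)\ge2\mu_l^2Y_lA_l\delta\ge2\beta\mu_l(\mu_l-\pi)\delta\ge2\beta q(q-\pi)\delta.$$

On the other hand, $\pi_{l+2}\le\pi$ and $0\le\mu_{l+1}-\mu_l\le\beta h\delta$, so

$$n(N_l-N_{l+1})\le(\mu_{l+1}-\mu_l)(\mu_l+\mu_{l+1}-2\pi)\le2\beta h(1-\pi)\delta.$$

Since $q(q-\pi)-h(1-\pi)\ge q^2-1/2\ge0$, the induction closes. We have obtained a periodic profile and the last two assertions of the lemma.

*Conditions (14) and (16).* If $r_l=\kappa\varrho_l$, then (14) follows from $A_l^2Y_l^2-(Y_l^2-\pi_l)^2=Y_l^2-\pi_l^2\ge0$. Otherwise $r_l=1$ and $\pi_l\ge\beta$. In that case $\pi_l^2\le Y_l^2\le1$ gives $\kappa|1-\pi_l/Y_l^2|\le\kappa(1-\pi_l)/\pi_l\le1$, as required. In particular $\Psi_{kk}\ge0$. Since $\pi_l$ is nonincreasing, (16) and the first part of (15) follow.

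*The second part of (15).* Put $s_l=r_l/\kappa$, $F_l=(1+s_l)/\pi_l$ and $V_l=U_l-1$. For $l\ge1$, put $\lambda_l=V_l/(\pi_l^{-2}-1)$ and $c_l=1/(1+\pi_l)$. The increments of $\pi_l^{-2}$ and $V_l$ have the nonincreasing ratio $(1-\mu_l^2)/n$, so $\lambda_l$ is nondecreasing. Dropping indices, direct substitution gives

$$\frac{F-1}{V}=\frac{1-c}{\lambda}+\min\left\{\sqrt{\frac1U\Big(\frac{c^2}{\lambda^2}+\frac1{\lambda(1-\pi^2)}\Big)},\ \frac{\pi}{\kappa\lambda(1-\pi^2)}\right\}.$$

As a function of four separate variables, the right side is nonincreasing in $c$, $\lambda$ and $U\ge1$, and nondecreasing in $\pi$. It is therefore nonincreasing in $l$. For $j<k$ and $\theta=V_j/V_k$, we obtain

$$F_j\ge1-\theta+\theta F_k,\qquad\Psi_{jk}=(1-\theta)\Psi_{0k}+\theta\Psi_{kk}.$$

Moreover, $s_kY_k\le A_k$ and $|Y_k^2-\pi_k|\le A_kY_k$ imply

$$\pi_k\Psi_{kk}-(1+s_k)\Psi_{0k}=\kappa\Big[A_k^2-s_k^2Y_k^2+s_k\big(A_k^2+s_k(Y_k^2-\pi_k)\big)\Big]\ge0.$$

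Thus $\Psi_{0k}\le\Psi_{kk}/F_k$, and so $\Psi_{jk}\le F_j\Psi_{kk}/F_k$. Finally, $\kappa P_lF_l=(1+\kappa)^2-(1-r_l)^2$ is nondecreasing. This gives $P_j\Psi_{jk}\le P_k\Psi_{kk}$.

*The bound (22).* Return to the original scale, and let $E_l$ be the right side of (22). Using $Y_l^2\le Z$ and $Z\ge v$,

$$A_{l+1}^2=\mu_lA_l^2+(1-\mu_l)(Z-\mu_lY_l^2)+n\ge\mu_lA_l^2+(1-\mu_l)^2v+n.$$

Also $E_{l+1}=(1-\eta)E_l+\eta^2v+n$. If $A_l^2\ge E_l$, it follows that $A_{l+1}^2-E_{l+1}\ge\eta r_l(E_l-2\eta v)$. This is nonnegative, because $r_0=0$ and $E_l\ge2\eta v$ for $l\ge1$. ∎

**Proof of Theorem 2 and Theorem 1(b).** For $\alpha\ge1/2$, Lemma 2 gives $\bar d\ge\kappa\sqrt v\,m_\tau(\eta)=b$. By Lemma 1 and (20), $\mathcal E(\alpha)\ge G(b)^2$. Substituting $b=\beta m_\tau(h)+O(\beta^2)$ in (8) gives the lower bound in (9). This completes the proof of Theorem 2.

If $R\ge1$, then $q^2>1/2$, since $m_\tau(h)<\sqrt2$. Concavity gives $1-(1-\alpha h)^l\ge\alpha(1-q^l)$, and hence

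$$b\ge\beta\sqrt{\frac{2-h}{2-\eta}}\;m_\tau(h)\ge\frac{\beta R}{1-\eta}.$$

By (20), $G(b)>1$, which proves Theorem 1(b). ∎

**Proof of Theorem 1(c).** By (7), $T=h\tau>T_*>1.8$. From here on, $h$ is sufficiently small, all implied constants are absolute, and $t$ stands for $hl$. Three cases remain.

*Case 1: $1/5\le\alpha<1/2$.* Use the greedy profile. By (22), concavity, and $4(1-e^{-0.45})>1.44$,

$$\kappa^2A_l^2\ge4\beta^2(1-h/2)(1-e^{-t/2})\ge\tilde d_l^{\,2},\qquad\tilde d_l:=1.2\,\beta\sqrt{\min(t/0.9,\,1)}.$$

The average of $\tilde d_l$ is at least $1.2\beta(1-(0.3+h)/T_*)\ge\beta/(1-\eta)$.

Let $\tilde Y$ be the periodic solution of $\tilde Y_{l+1}=\Gamma(\tilde Y_l,\tilde d_l)$, which exists by contraction. By (20), its average exceeds $1$. Since $\tilde d_l$ is nondecreasing, $\tilde Y_0$ is its largest value, so $\tilde Y_0>1$. Applying (19) repeatedly with $(Y',d')=(1,\beta/(1-\eta))$ gives

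$$1-\tilde Y_l\le\eta\sum_i\Big(\frac{\beta}{1-\eta}-\tilde d_i\Big)^+=\alpha\beta\Big(\frac5{24}+O(h)\Big)\le\frac{\alpha\beta}4.$$

For $\alpha\ge1/5$, this implies $\tilde Y_l\ge1.2\beta\ge\tilde d_l$. Hence $d_l=\min(Y_l,\kappa A_l)\ge\tilde d_l-(\tilde Y_l-Y_l)^+$.

By (19), the sequence $(\tilde Y_l-Y_l)^+$ is nonincreasing. It contracts by the factor $1-\eta$ at $l=0$, where $d_0=\tilde d_0=0$. Being periodic, it vanishes. Thus $\bar Y>1$, and Lemma 1 applies.

*Case 2: $\alpha<1/5$ and $(1-n)^\tau\le\beta^2$.* The greedy profile has $\pi_\tau\ge\beta$, so (21) and Lemma 1 apply.

*Case 3: $\alpha<1/5$ and $(1-n)^\tau>\beta^2$.* Here $n\tau=O(\alpha)$. We now allow the gradient to reverse near the end of a round. Set

$$r_l=\beta\chi(hl),\qquad\chi(t)=\min\big(1,\sqrt{4t/3}\big)+\theta\,(t-T+1)^+,\qquad\theta\in[0,1].$$

Then $\omega_l:=\ln\frac{\mu_l^2}{1-n}=2\alpha\beta h(\chi(hl)-1)+O(\alpha^2h^2)$, so $\sum_l\omega_l=2\alpha\beta(\theta/2-1/4+O(h))$. Choose $\theta=1/2+O(h)$ to make this sum zero. Then $\pi_\tau^2=(1-n)^\tau<1$, and the affine recursion (13) has a periodic solution. By (21), it only remains to verify (14)–(16).

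The function $\chi^2$ is $(3/2+O(h))$-Lipschitz on $[0,T]$, and

$$\chi(t)^2\le\tfrac43\min(t,1.8).\tag{24}$$

On the final ramp, (24) follows from $(1+\theta s)^2\le\frac43(0.8+s)$ for $s\in[0,1]$, which holds at both endpoints and hence by convexity.

Next we bound $Y_l$. We have

$$\ln Y_{l+1}^2-\ln Y_l^2=\omega_l+\ln\frac{1-n}{1-n/Y_{l+1}^2}.$$

The last term has the sign of $1-Y_{l+1}$ and sums to zero over a period. So $Y_l$ takes values on both sides of $1$. The positive and negative parts of $\omega$ each sum to $\alpha\beta/2+O(\alpha h)$. Summing cyclically from the most recent crossing of $1$ gives

$$|\ln Y_l^2|\le\alpha\beta/2+O(\alpha h)<\ln1.09.\tag{25}$$

Define

$$C_l=\pi_lY_0/Y_l,\qquad B_l=\kappa(1-C_l),\qquad D_l=\kappa(Y_0/Y_l-1).$$

Since $C_l^2=\prod_{i=1}^l(1-n/Y_i^2)$, the sequence $C_l$ decreases to $\pi_\tau>\beta$. By (25),

$$\tfrac56\alpha^2\min(t,1.8)\le1-e^{-0.9\alpha^2t}\le1-C_l\le1.1\,\alpha^2t.\tag{26}$$

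For $t\le3/4$ we have $t\le\frac34\chi(t)$ and $Y_0/Y_l\le1/\pi_l\le1/(1-\alpha t)$. For $t>3/4$, (25) gives $Y_0/Y_l\le1+\alpha$. Together with (26) and $C_l>\beta$, these yield

$$B_l\le\alpha r_l,\ \ D_l\le r_l\quad(t\le\tfrac34),\qquad\quad B_l,D_l\le\beta\le r_l\quad(t>\tfrac34).\tag{27}$$

Furthermore $A_l^2=(Y_0-Y_l)^2+2Y_0Y_l(1-C_l)$, so (24) and (26) give

$$\kappa^2A_l^2\ge\big(D_l^2+\tfrac54r_l^2\big)Y_l^2.\tag{28}$$

Now $\kappa(1-\pi_lZ/Y_l^2)=\kappa(1-C_lY_0/Y_l)$ lies in $[-D_l,B_l]$. Hence (27) and (28) prove (14), and $0\le\pi_k\Psi_{kk}\le2r_kY_k^2$. For $i\ge k$ we have $\pi_i/\pi_k\le Y_i/Y_k\le1+D_k/\kappa$. Since $\kappa\ge4$,

$$(\pi_i-\pi_k)\Psi_{kk}\le\tfrac12D_kr_kY_k^2\le\tfrac12\big(D_k^2+\tfrac14r_k^2\big)Y_k^2,$$

and (16) follows from (28).

The inequality $P_{l+1}\le P_l$ is clear if $r_l\le1$. If $r_l>1$, step $l$ lies on the ramp, and the inequality follows from

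$$(2+\kappa-r_{l+1})(\mu_l-1)\le h(r_l-1)\le h\beta\theta=r_{l+1}-r_l.$$

For the second part of (15), let $j<k$, $\ell=h(k-j)$ and $\varpi=\pi_k/\pi_j$. Then

$$P_k\Psi_{kk}-P_j\Psi_{jk}=\big(\alpha^{-2}-(1-r_k)^2\big)\,n\sum_{i=j+1}^k\frac{\pi_k^2}{\pi_i^2}-\Lambda\Phi,\tag{29}$$

where

$$\Lambda=\frac{P_j-P_k}{\pi_j}=(2+\kappa-r_k)(1-\varpi)+r_k-r_j\ge0,\qquad\Phi=(\kappa+r_k)\varpi Y_j^2-\kappa\pi_jZ.$$

Monotonicity of $\mu$ gives $\pi_k/\pi_i\ge\varpi^{(k-i)/(k-j)}$. By the arithmetic–geometric mean inequality, the first term on the right of (29) is at least $(2-h)(1-\alpha^2)\,\ell\min(1,\varpi)$.

We also have $\Phi\le\min(1,\varpi)\,Z(r_k+B_j)$. For $\varpi\le1$, this follows from $\kappa(Y_j^2-\pi_jZ)\le B_jY_j^2$. For $\varpi>1$, it follows from $\varpi Y_j\le Y_0$ and $\pi_jZ=C_jY_jY_0$. It therefore suffices to show

$$Z\Lambda(r_k+B_j)\le(2-h)(1-\alpha^2)\,\ell.\tag{30}$$

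Let $\bar\rho$ be the average of $(1-r_i)^+$ over $j\le i<k$. Then $1-\varpi\le\alpha\bar\rho\ell$, so $\Lambda\le(1+\alpha)\bar\rho\ell+r_k-r_j$. We bound the three resulting terms.

- By (27), $(r_k-r_j)(r_k+B_j)\le r_k^2-r_j^2\le(3/2+O(h))\beta^2\ell$.
- We have $\bar\rho B_j\le\alpha\beta$. Indeed, $B_j\le\alpha\beta$ if $hj\le3/4$. Otherwise $\bar\rho\le\alpha$ and $B_j\le\beta$.
- We have $\bar\rho r_k\le\beta(3\alpha/2+3\beta/8+O(h))$. To see this, use $(1-r_i)^+\le\alpha+\beta(1-\chi(hi))^+$ and put $s=hk$. Since $(1-\chi)^+$ is nonincreasing, its average over $j\le i<k$ is at most $s^{-1}\int_0^s(1-\chi)^++h\chi(s)/s$. After multiplication by $\chi(s)$, the second term is $O(h)$ by (24). The first becomes $\chi(s)(1-2\chi(s)/3)\le3/8$ if $s\le3/4$, and $\chi(s)/(4s)\le1/3$ otherwise.

Combining these bounds,

$$\frac{\Lambda(r_k+B_j)}{(1-\alpha^2)\ell}\le\frac{3\beta}{2(1+\alpha)}+\frac{3\beta}8+\frac{5\alpha}2+O(h)\le\frac{15}8\Big(1-\frac\alpha5\Big)+O(h).$$

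The last step uses convexity in $\alpha$, with equality at $0$ and $1/5$. By (25), $Z\le e^{\alpha\beta/2+O(h)}$, and $\alpha\beta/2-\alpha/5\le0.04$. Since $\frac{15}8e^{0.04}<1.96$, inequality (30) holds for small $h$. This completes the proof of Theorem 1. ∎

## 4. CONCLUSIONS

For $\gamma L<1$, some slow learning rate in $[1/2,1)$ lowers the worst-case noise floor of SGD exactly when $R<1$. For sufficiently small $\gamma L$, the same criterion covers all slow learning rates in $(0,1)$, and the critical horizon tends to $T_*\approx1.81$. The transition arises because disagreement between the fast and slow models costs as much, to first order in $1-\alpha$, as averaging saves.

We have not computed $h_0$, and the case $\alpha<1/2$ with $\gamma L>h_0$ remains open in general. Our hard instances depend on $K$, use position-dependent noise, and have dimension at least exponential in $K$. They limit every dimension-free analysis under (1), but the critical horizon may differ in a fixed dimension or under additive Gaussian noise.
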